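# On the Variational Functions of Stochastic Linear Programs with Fixed Recourse

Claude

*Autonomous unpublished manuscript*

#### ABSTRACT

Under the regularity conditions of Walkup and Wets, the optimal value of a stochastic linear program is a convex Lipschitz function of the first-stage right-hand side. We ask whether every convex Lipschitz function on an $m$-dimensional cube arises in this way. For programs with fixed and relatively complete recourse, bounded data and bounded decisions, the answer is yes if $m=1$ and no if $m\ge2$, however many variables and stages are allowed. For $m\ge 2$ and $H\ge2$ stages we find the exact supremum, over all sizes of program, of the exponent of metric entropy of these value functions. It follows that for $m\ge3$ each additional stage produces new functions. For two stages the negative answer needs only fixed recourse, polyhedral induced constraints and finite variance, and none of these can be dropped. As a consequence, some symmetric convex body in $R^3$ is not a section of any finite-dimensional zonoid.

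## 1. INTRODUCTION

Theorem 1 concerns the converse of a result of Walkup and Wets [14]. They study a program through its *variational function* $\phi(u)$, the optimal value when the right-hand side is displaced by $u$. They prove a class of stochastic programs stable by showing that $\phi$ is convex and Lipschitz. Are these the only restrictions on $\phi$? Every piecewise linear convex function occurs already for linear programs, and one is free to use any distribution and any number of auxiliary variables. Nevertheless most convex functions of two variables do not occur. We deduce this from Theorem 2, which measures how many do.

By a *bounded program with $H$ stages* we mean a recursion

$$V_t(x)=\min\{q_ty+E_tV_{t+1}(y)\mid W_ty=p_t-T_tx,\ y\in X_t\},\qquad x\in X_{t-1},\tag{1}$$

for $t=H,\dots,1$, with $V_{H+1}=0$. The polytopes $X_t$ and the matrices $W_t$ are fixed. The data $(q_t,p_t,T_t)$ are bounded and adapted to a filtration that is trivial at $t=1$, and $E_t$ denotes conditional expectation. The constraints are assumed feasible for every $x\in X_{t-1}$. We take $X_0=U=[0,1]^m$, and $\phi=V_1$ is the variational function. The polytopes, the matrices $W_t$ and a bound for the data make up the *format* of the program. The distribution is not part of the format.

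Let $\mathcal C_m$ be the set of convex functions on $U$ whose absolute value and Lipschitz constant are at most 1. It is compact in the uniform norm.

**THEOREM 1.**

(i) *If $m=1$, every convex Lipschitz function on $U$ is the variational function of a bounded program with two stages.*

(ii) *If $m\ge2$, the variational functions of bounded programs, of all formats and all numbers of stages, meet $\mathcal C_m$ in a set of first category.*

(iii) *If $m\ge3$ and $H\ge2$, some bounded program with $H+1$ stages has a variational function which belongs to no bounded program with fewer stages.*

The *entropy* of a set of functions is the logarithm of the least number of uniform balls of radius $\eta$ that cover it. Put

$$\beta_1=1,\qquad \beta_{H+1}=\frac{2m}{m+4-2\beta_H}.\tag{2}$$

Thus $\beta_2=2m/(m+2)$. For $m=2$ every $\beta_H$ equals 1. For $m\ge3$ the sequence increases strictly to $\min(2,m/2)$. For example, $\beta_H=2H/(H+1)$ when $m=4$.

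**THEOREM 2.** *Let $m\ge2$ and $H\ge2$.*

(i) *For each format with $H$ stages there is a $\beta<\beta_H$ such that its variational functions have entropy $O(\eta^{-\beta})$.*

(ii) *For each $\beta<\beta_H$ there is a format with $H$ stages whose variational functions include a compact set of entropy at least $\eta^{-\beta}$ for all small $\eta$. If $H\ge3$, this set can be taken convex.*

The use of entropy to exclude representations goes back to Vitushkin and Kolmogorov; see [11]. Bronshtein [4] showed that $\mathcal C_m$ has entropy of order $\eta^{-m/2}$. The closest earlier estimates concern averaging without minimization: zonoids [3], general convex hulls [5], and averages of functions $(ax+b)^+$ of $n$ variables, whose sharp exponent in $L^2$ is $2n/(n+3)$ [13]. Such exponents tend to 2 as auxiliary variables are added. They therefore give nothing toward Theorem 1(ii) for $m=2,3$, and they do not distinguish numbers of stages. The exponents (2) do not depend on the number of variables. Halman and Nannicini [7] found a computational obstacle for value functions of two variables. Depth in a different model, built from sums and maxima, is studied in [1].

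The two parts of Theorem 2 are proved in §2 and §3, and Theorem 1 is derived in §4. In §5 we remove boundedness for two stages, so as to cover all the programs of [14, Theorem 4], and give the application to zonoids.

## 2. PROOF OF THEOREM 2: THE UPPER BOUND

We use Hoffman's theorem [9]: the distance from a point to a nonempty polyhedron $\{y\mid Gy\le g\}$ is at most a constant, depending only on $G$, times the largest violation of the inequalities at that point. So when a Lipschitz function is minimized, feasible linear constraints may be *penalized*, that is, replaced by a fixed multiple of their largest violation.

**DEFINITIONS.** A *class of one stage* on a polytope $X$ consists, for some integer $k$, of all maxima of $k$ affine functions with coefficients in $[-k,k]$. A *class of $H+1$ stages* on $X$ consists of the functions

$$f(x)=\min\{g(x,y)\mid (x,y)\in Z\},\qquad g\in\overline{\operatorname{conv}}\,\mathcal G,\tag{3}$$

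where $Z$ is a polytope projecting onto $X$ and $\mathcal G$ is a class of $H$ stages on $Z$. The variable $y$ may be absent. Classes are compact and closed under multiplication by numbers in $[0,1]$. They are uniformly Lipschitz by [14, Lemmas 2 and 3]. A class is *cubical* if all the polytopes in its construction are cubes $[-r,r]^{n}$ with the same integer $r$. There are countably many cubical classes.

**LEMMA 1.**

(a) *Being contained in a class of $H$ stages is preserved by sums, by composition with a fixed affine map, and by passing to the functions $(s,sx)\mapsto sf(x)$, $0\le s\le1$. For $H\ge2$ it is also preserved by partial minimization over a fixed polytope.*

(b) *The variational functions of a format with $H$ stages lie in a class of $H$ stages. Conversely, every such class on $U$ consists of variational functions of one format with $H$ stages.*

(c) *Every class consists of restrictions of members of one cubical class with the same number of stages.*

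*Proof.* The first three assertions of (a) are clear for one stage and pass through (3) by induction. For sums one uses separate minimization variables. For the last assertion, merge the two minimizations.

In (1), $V_H$ is a maximum over the basic feasible solutions of the dual linear program. These are bounded in number and size, so $V_H$ lies in a class of one stage. Conditional expectations lie in the closed convex hull, and penalizing the equations puts (1) in the form (3). Conversely, a member of a class of one stage is the value of its epigraph program, with bounded slacks. Formula (3) is a stage with decision $(x',y)\in Z$ and equation $x'=x$. To obtain the process, let $\Xi_1$ be the compact set of coefficients, let $\Xi_{j+1}$ be the set of probability measures on $\Xi_j$, and draw each state from the preceding one. This proves (b).

For (c), take $r$ large, extend $g$ by induction, and penalize the constraint $(x,y)\in Z$. The penalty can be moved inside all the later averages and minima, where it is absorbed by the class of one stage. ∎

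We shall describe functions by short binary words. An average will be described by a sample of scenarios. On a set where the average is nearly affine, convexity makes most scenarios nearly affine, so a small sample suffices. The number of such sets that are needed depends on $m$ rather than on the number of variables.

**DEFINITIONS.** A *family* is a uniformly bounded, uniformly Lipschitz set of convex functions on a box $X\subset R^n$. A *tangent* is a supporting affine function whose slope does not exceed the Lipschitz constant of the family. For compact $S$ and compact convex $R$ put

$$[f]_S=\inf_{a\text{ affine}}\sup_S|f-a|,\qquad \Delta(f,R)=\sup_{x,y\in R}\Big\{\frac{f(x)+f(y)}2-f\Big(\frac{x+y}2\Big)\Big\}.$$

Both are zero for empty sets. We need three standard facts.

(F1) If $a$ is a tangent at the centroid $o$ of $R$, then $0\le f-a\le2(n+1)\Delta(f,R)$ on $R$. Indeed $x'=o-(x-o)/n$ lies in $R$ whenever $x$ does. The gap between $f$ and its chord over $[x',x]$ is concave, hence at most $2\Delta(f,R)$, and at $o$ it is at least $(f-a)(x)/(n+1)$.

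(F2) Every point of $R$ is an affine combination, with coefficients in $[-1,1]$, of the vertices of a simplex of largest relative volume in $R$. We call these vertices a *frame*.

(F3) A *test* is a functional $\tau f=\sum_{i=1}^{n+2}t_if(x_i)$, with $\sum|t_i|\le1$, that vanishes on affine functions. By duality for Chebyshev approximation, $[f]_S$ is the maximum of $\tau f$ over tests whose points lie in $S$.

A *tree of order $K\ge2$* is a rooted tree $\mathcal T$ with at most $2^K$ nodes, together with numbers $\lambda_c$ such that

$$\lambda_{\rm root}=1,\qquad 4^{-K}\le\lambda_c\le\lambda_{c^-}/4.$$

Here $c^-$ is the parent of $c$. The depth is thus at most $K$. We write $d\preceq c$ if $d$ is $c$ or an ancestor of $c$.

A *height function* satisfies $h_{\rm root}\ge1$ and $h_c\ge h_{c^-}/4$. Consequently $1\le h_d/\lambda_d\le h_c/\lambda_c$ for $d\preceq c$. It is *decreasing* if also $h_c\le h_{c^-}$. Its *mass* is

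$$\mu(h)=\sum_c\lambda_c^{m/2-1}h_c\ \ge1 .$$

A *nest* is a system of compact convex sets $R_c\subset R_{c^-}\subset X$, possibly empty.

Throughout this section $\kappa=4^{-K}$, and $R^+$ is the closed $\kappa$-neighborhood of $R$ in $X$. Passing from $R$ to $R^+$ increases $\Delta$ by $O(\kappa)$. The sign $\lesssim$ allows a factor $CK^C$, where $C$ depends only on $m$, the family and the exponents. To *record* a bounded number or point is to give it within $\kappa/2$, which takes $O(K)$ bits. Words are concatenated with separators.

Let $1\le\beta<2$. A family is *$\beta$-compressible* if the following holds for some $\gamma\in(0,1)$. Given a tree of order $K$, a decreasing height function $h$, and $1\le B\le2^K$, call $(f,R)$ *admissible* if $R$ is a nest and $\Delta(f,R_c)\le h_c$ for all $c$. Then words of length $\lesssim|\mathcal T|+B^{1-\gamma}\mu(h)$ can be assigned to the admissible pairs so that pairs with the same word satisfy

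$$[f-f']^2_{R_c\cap R'_c}\lesssim v_c/B\quad\text{for all }c,\qquad\text{where } v_c=\lambda_c^{1-\beta}h_c.\tag{4}$$

Note that $v_c\ge h_c\ge\kappa$. Hence $\kappa^2\le v_c/B$, and errors of order $\kappa$ are harmless.

For individual scenarios the heights cannot be given in advance, and we need a second notion. Fix a power $L\ge1$ of 4 such that $f-a\le L$ on $X$ for every member $f$ and every tangent $a$ to it. A *marked function* $(f,R,a,h)$ consists of a member, a nest, tangents $a_c$, and a height function whose values are integer powers of 4, such that

$$h_c\le h_{\rm root}=L,\qquad a_c-a_{c^-}\le h_c\ \text{ on }R_c .\tag{5}$$

Put $h_c(S)=\max\{h_c,\ \sup_S(f-a_c)\}$. The family is *adaptively $\beta$-compressible* if the following holds for some $\gamma\in(0,1)$. Given a tree of order $K$ and $1\le B\le 2^K$, each marked function can be assigned a word of length $\lesssim B^{1-\gamma}\mu(h)$ so that equal words imply

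$$[f-f']_S^2\lesssim\lambda_c^{1-\beta}\,\big(h_c(S)+h'_c(S)\big)/B\tag{6}$$

for all $c$ and all compact $S\subset R_c\cap R'_c$.

**LEMMA 2.** *If a family is $\beta$-compressible and $\beta\le m/2$, then it is adaptively $\beta'$-compressible, where $\beta'=2m/(m+4-2\beta)$.*

*Proof.* Note that $\beta'\ge\beta$. Put $\theta=2-\beta$, $B_1=B^{1-\gamma}$ and $B_2=B^{1+\gamma}$. Given a marked function, call $c$ *heavy* if $\lambda_c^{m/2-1}h_c\ge1/B_1$. The root is heavy. The heavy nodes and their ancestors form a set $\mathcal T^*$ of at most $(K+1)B_1\mu(h)$ nodes.

Make $\mathcal T^*$ a new tree by taking as parent of $c$ its nearest proper ancestor $c^\uparrow$ with $h_{c^\uparrow}\ge h_c$. The nodes in between have smaller height than $c$, so $h_{c^\uparrow}\le4h_c$. Thus $h$ is a decreasing height function on the new tree. With $k_c$ the depth of $c$ in the old tree, put

$$\hat R_c=\{x\in R_c\mid (f-a_c)(x)\le(2K+1-k_c)h_c\}.$$

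Summing (5) along the path from $c$ to $c^\uparrow$ gives $\hat R_c\subset\hat R_{c^\uparrow}$. So $(f,\hat R)$ is admissible for $(2K+1)h$.

Our word lists $\mathcal T^*$ and the heights on it, followed by the word of $(f,\hat R)$ for the parameter $B_2$ and the order $2K$. Its length is $\lesssim B^{1-\gamma^2}\mu(h)$.

Take two marked functions with the same word, and let $S\subset R_c\cap R'_c$. Put $\ell_0=\max\{h_c(S),h'_c(S)\}$. Let $\ell$ be the largest of $\ell_0$ and the numbers $h_d,h'_d$ with $d\preceq c$ and $d\notin\mathcal T^*$. Let $e\preceq c$ be the deepest node of $\mathcal T^*$ with $h_e\ge\ell$. It exists because $\ell\le L$.

Below $e$ on the path to $c$, all heights of both markings are at most $\ell$. Hence $h_e\le4\ell$, and this also holds if $e=c$. By (5), $f-a_e$ and $f'-a'_e$ are at most $(K+1)\ell$ on $S$. Therefore $S\subset\hat R_e\cap\hat R'_e$, and $\Omega=[f-f']_S$ satisfies

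$$\Omega^2\lesssim\lambda_e^{1-\beta}\ell/B_2 .$$

If $\ell=\ell_0$, this gives (6) for $\beta'$, since $\lambda_c\le\lambda_e\le1$.

Otherwise $\ell$ is the height, in one of the markings, of a node $d$ between $e$ and $c$ that is not heavy. Put $w_d=\ell/\lambda_d$ and $w=\ell_0/\lambda_c$. Then $w_d\le w$ and $\lambda_d^{m/2}w_d<1/B_1$. Since $2\theta/m\le1$,

$$\Omega^2\lesssim\lambda_d^{\theta}w_d/B_2\le w_d^{1-2\theta/m}B_1^{-2\theta/m}B_2^{-1}\le w^2(Bw)^{-1-2\theta/m}.$$

We also have $\Omega^2\le\ell_0^2=w^2\lambda_c^2$. The geometric mean of these two bounds, with weights $m/(m+2\theta)$ and $2\theta/(m+2\theta)$, is

$$w\lambda_c^{4\theta/(m+2\theta)}/B=\lambda_c^{1-\beta'}\ell_0/B.\qquad∎$$

The next proof combines Maurey's empirical method with multilevel sampling [6,8] and the median of means [12].

**LEMMA 3.** *The closed convex hull of an adaptively $\beta$-compressible family is $\beta$-compressible.*

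*Proof.* Let $(g,R)$ be admissible for $h$. Replace $R$ by $R^+$, and replace $g$ by a finite average $Ef_\omega$ within distance $\kappa$. Then $\Delta(g,R_c)=O(h_c)$.

Tests depend on $p=(n+1)(n+2)$ bounded parameters. Fix a $\kappa$-net of $2^{O(K)}$ tests. A *query* is a pair $(c,\tau)$, where $\tau$ belongs to the net and has its points in the enlarged $R_c$. By (F3) it suffices to produce a word from which $\tau g$ can be estimated for every query, by a rule independent of $(g,R)$, with squared error $\lesssim v_c/B$.

*Marking the scenarios.* Let $a^\omega_c$ be a tangent to $f_\omega$ at the centroid of $R_c$, or any tangent if $R_c$ is empty. Then $Ea^\omega_c$ is a tangent to $g$ at that centroid. By (F1),

$$E(f_\omega-a^\omega_c)(x)=O(h_c)\quad\text{for each }x\in R_c.\tag{7}$$

By (F2), $\sigma^\omega_c=\sup_{R_c}|a^\omega_c-a^\omega_{c^-}|$ is at most the sum, over a frame of $R_c$, of $(f_\omega-a^\omega_c)+(f_\omega-a^\omega_{c^-})$. Hence $E\sigma^\omega_c=O(h_c)$. Also $\sigma_c^\omega\le L$.

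Put $h^\omega_{\rm root}=L$, and let $h^\omega_c$ be the least power of 4 that is at least $\max\{\sigma^\omega_c,h^\omega_{c^-}/4\}$. This marks $f_\omega$. Since $h^\omega_c\le4\sigma^\omega_c+h^\omega_{c^-}/4$, the ratio $Eh^\omega_c/h_c$ grows by at most an additive constant in each generation. So for a query $(c,\tau)$ with set of points $S$,

$$E\mu(h^\omega)\lesssim\mu(h),\qquad Eh^\omega_c(S)\lesssim h_c,\qquad E|\tau f_\omega|\lesssim h_c.\tag{8}$$

Let $2^I\le B<2^{I+1}$. For $0\le j\le I$ let $W_j(\omega)$ be the word of the marked $f_\omega$ for the parameter $2^j$. For each word $W$ and each pair $(c,\tau)$, choose once and for all a marked function $f''$ with that word and with $S\subset R''_c$, if one exists, whose value $h''_c(S)$ is at most twice the infimum. Put $\Phi_j(W,c,\tau)=\tau f''$. By (6) and (8), every query satisfies

$$E\,|\tau f_\omega-\Phi_j(W_j(\omega),c,\tau)|^2\lesssim2^{-j}v_c.\tag{9}$$

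*Removing the coarse levels.* Put $i=\lfloor I/(p+1)\rfloor$ and $\rho=2^{-i}$. Divide the net into $O(\rho^{-p})$ fixed groups such that, within a group, the value of a test at any member of the family varies by at most $\rho$. In each group that occurs in a query, choose a query $(c_0,\tau_0)$ with $v_{c_0}$ least. List it in the word and record $\tau_0g$.

For any query $(c,\tau)$ of that group, it remains to estimate the mean of $\zeta=\tau f_\omega-\tau_0f_\omega$. By (8),

$$E\zeta^2\le\rho E|\zeta|\lesssim2^{-i}v_c.$$

Put $\zeta_i=0$, and for $j>i$ put $\zeta_j=\Phi_j(W_j,c,\tau)-\Phi_j(W_j,c_0,\tau_0)$. With (9) we obtain $E(\zeta-\zeta_j)^2\lesssim2^{-j}v_c$ for $i\le j\le I$. Up to an admissible error, therefore, $E\zeta$ equals $\sum_{j=i+1}^IE(\zeta_j-\zeta_{j-1})$.

*Sampling.* For each $j$ draw $CK$ independent blocks of $2^{I-j}$ scenarios. Estimate the $j$th term by the median of the block means. A block mean has variance $\lesssim v_c/B$. By the inequalities of Chebyshev and Hoeffding, if $C$ is large then with probability at least $3/4$ all these medians, for all $2^{O(K)}$ queries, have squared error $\lesssim v_c/B$.

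The medians are determined by the words $W_j$ and $W_{j-1}$ of the sampled scenarios. Their expected total length is

$$\lesssim\sum_{j>i}2^{I-j}2^{j(1-\gamma)}\mu(h)\lesssim B\rho^\gamma\mu(h).$$

By Markov's inequality some sample is accurate and has at most twice the expected length. Append its words. The whole word has length $\lesssim\rho^{-p}+B\rho^\gamma\mu(h)\lesssim B^{1-\gamma/(p+1)}\mu(h)$. ∎

**LEMMA 4.** *If a family of functions $g$ on a box $X\times Y$ is $\beta$-compressible, so is the family of functions $f(x)=\min_{y\in Y}g(x,y)$.*

*Proof.* Let $(f,R)$ be admissible, and choose a corresponding $g$. By (F1) there are tangents $a_c$ with $0\le f-a_c\le C_0h_c$ on $R_c$. The sets

$$P_c=\{(x,y)\in R_c\times Y\mid g(x,y)-a_d(x)\le(C_0+1)h_d\ \text{ for all }d\preceq c\}$$

form a nest. The set $P_c$ contains every minimizing pair $(x,y)$ with $x\in R_c$. The pair $(g,P^+)$ is admissible for a fixed multiple of $h$, and we take its word. For each nonempty $P_c$ we also record one minimizing pair $z_c\in P_c$, a frame of $P_c$, and the values of $g$ on the frame. This adds $O(K|\mathcal T|)$ bits.

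Suppose that two pairs have the same word. The frame of $P_c$ lies in $P_c\cap P_c'^+$, and $g-g'=O(\kappa)$ on it. So (4) and (F2) bound $|g-g'|$ throughout $P_c\cap P_c'^+$. Hence there is an $\epsilon$ with $\epsilon^2\lesssim v_c/B$ such that

$$|g(z)-g'(z')|\le\epsilon\qquad\text{if } z\in P_c,\ z'\in P'_c,\ |z-z'|\le\kappa.\tag{10}$$

If $2\epsilon\ge h_c$, then $[f-f']_{R_c\cap R'_c}\le C_0h_c\le2C_0\epsilon$, as required.

Suppose that $2\epsilon<h_c$, and let $x\in R_c\cap R'_c$. By symmetry assume $f(x)\le f'(x)$. Let $z=(x,y)$ be a minimizing pair for $g$, and put

$$z(t)=(1-t)z_c+tz\in P_c,\qquad z'(t)=(1-t)z'_c+tz.$$

Whenever $z'(t)\in P'_c$, convexity and (10) give

$$g'(z'(t))\le(1-t)g(z_c)+tf(x)+\epsilon\le(1-t)g'(z'_c)+tf'(x)+2\epsilon .$$

At such a point $g'-a'_d\le C_0h_d+2\epsilon<(C_0+1)h_d$ for all $d\preceq c$, because $h$ is decreasing. Thus the set of $t\in[0,1]$ with $z'(t)\in P'_c$ is open as well as closed. It contains 0, so $z\in P'_c$. Now (10) gives $f'(x)\le g'(z)\le f(x)+\epsilon$. ∎

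**LEMMA 5.** *A $\beta$-compressible family on a cube in $R^m$ has entropy $O(\eta^{-\beta''})$ for some $\beta''<2m/(m+4-2\beta)$.*

*Proof.* Let $v$ range over a large cube $V$. The functions $f(u)+|u-v|^2$ are $\beta$-compressible, because an admissible nest for one of them projects to an admissible nest for $f$. By Lemma 4, so are the functions $\psi(v)=\min_u\{f(u)+|u-v|^2\}$.

Let $q$ be the slope of a tangent to $f'$ at $u$, and put $v=u+q/2$. Then $\psi'(v)=f'(u)+|q|^2/4$, while $\psi(v)\le f(u)+|q|^2/4$. It follows that $\|f-f'\|_\infty\le\|\psi-\psi'\|_\infty$.

Let the $R_c$ be the dyadic subcubes of $V$ down to depth $k$, with $\lambda_c=4^{-j}$ at depth $j$. Since $\psi-|v|^2$ is concave, this nest is admissible for $h_c=C\lambda_c$, and $\mu(h)=C(k+1)$. Take $B=2^{mk/(1-\gamma)}$ and $K=\lceil\log_2B\rceil+1$. Besides the word of $(\psi,R)$, record $\psi$ at the vertices of the smallest cubes. The total length is $\lesssim2^{mk}$, and equal words imply

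$$\|\psi-\psi'\|_\infty\lesssim2^{-k(2-\beta)}B^{-1/2}.$$

So any $\beta''>2m/\big(m/(1-\gamma)+4-2\beta\big)$ will serve. ∎

A cubical class of one stage is adaptively 1-compressible, since we can record the coefficients. Lemmas 3, 4 and 2, applied repeatedly in that order, show that a cubical class of $H\ge2$ stages is $\beta_{H-1}$-compressible. Lemmas 5 and 1 now give part (i) of Theorem 2.

## 3. PROOF OF THEOREM 2: THE LOWER BOUND

The program we construct reads the digits of $u$ into auxiliary variables, an idea familiar from Kolmogorov's superposition theorem [10]. It then looks up a value in a table. The table is stored through its Fourier expansion, much as in Barron's representation by ridge functions [2].

**DEFINITIONS.** Fix a number $J$ of digits, and let the base $b$ be a large integer. All classes in this section may depend on $J$ but not on $b$. Put

$$\mathcal A=\{0,1/b,\dots,(b-1)/b\}^m,\qquad Z=([0,1]^m\times[0,m])^J .$$

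Write $z=(z_1,\dots,z_J)$ with $z_j=(x_j,t_j)$, and put $\|z\|=\sum_jb^{-2j}|z_j|_1$. For $\alpha\in\mathcal A^J$ let $z^\alpha_j=(\alpha_j,|\alpha_j|^2)$. The affine function

$$\Gamma_a(x,t)=t-2a\cdot x+|a|^2$$

takes the value $|\alpha_j-a|^2$ at $z^\alpha_j$.

A convex function $g$ on $Z$ is *gentle* if $g(z)\ge g(z^\alpha)-\|z-z^\alpha\|$ for all $z$ and $\alpha$. Constants and averages of gentle functions are gentle. For a class $\mathcal G$ on $Z$, let $D(\mathcal G)$ be the set of arrays $\alpha\mapsto g(z^\alpha)-g'(z^\alpha)$ with $g,g'\in\mathcal G$ gentle.

**LEMMA 6.** *There are a number $\delta\in(0,1]$ independent of $b$, points $u_\alpha\in U$, and a function $F$ in a class of two stages on $U\times Z$ such that*

$$F(u_\alpha,z)\ge F(u_\alpha,z^\alpha)+\delta b^{-m}\|z-z^\alpha\|\qquad\text{for all }\alpha,z.$$

*Proof.* Put $\epsilon_j=(16b)^{-j}$, $y_j(x)=\frac1{16}\sum_{l\le j}\epsilon_{l-1}x_l$, and $u_\alpha=y_J(\alpha)$. Then $y_j(\alpha)\in\epsilon_j\mathbb Z^m$ and $|u_\alpha-y_j(\alpha)|_\infty\le\epsilon_j/8$. Let $P_j$ be the piecewise linear interpolant of $y^2$ on $\epsilon_j\mathbb Z$, and put

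$$F_0(u,x)=\sum_{j=1}^J\sum_{i=1}^m\big\{P_j(y_{ji}(x))+(2u_i-y_{ji}(x))^2\big\}.$$

At $(u_\alpha,\alpha)$ the one-sided derivatives of a summand with respect to $y_{ji}$ are $4(y_{ji}-u_i)\pm\epsilon_j$. Hence, with $d_j=|y_j(x)-y_j(\alpha)|_1$,

$$F_0(u_\alpha,x)-F_0(u_\alpha,\alpha)\ge\tfrac12\sum_j\epsilon_jd_j\ge5\delta\sum_jb^{-2j}|x_j-\alpha_j|_1 .$$

The second inequality holds for a $\delta$ depending only on $J$, because $\epsilon_{j-1}|x_j-\alpha_j|_1\le16(d_j+d_{j-1})$.

Next let $\Theta(x,t)=t+2\sum_{a\in\mathcal A}(-\Gamma_a(x,t))^+$. Keeping only the term $a=\alpha_j$ gives

$$\Theta(z_j)-\Theta(z^\alpha_j)\ge\big|t_j-|\alpha_j|^2\big|-4|x_j-\alpha_j|_1.$$

So $F=F_0+\delta b^{-m}\sum_jb^{-2j}\Theta(z_j)$ satisfies the required inequality.

A convex Lipschitz function on an interval $[y_0,y_1]$ has the representation

$$\varphi(y)=\varphi(y_0)+\varphi'(y_0+)(y-y_0)+\int_{(y_0,y_1)}(y-s)^+\,d\varphi'(s).\tag{11}$$

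Together with $|\mathcal A|=b^m$, this shows that $F$ lies in the closed convex hull of a class of one stage independent of $b$. ∎

**LEMMA 7.** *For each class $\mathcal G$ of $H\ge2$ stages there is a class $\mathcal G'$ of $H$ stages such that, for large $b$, $v\in D(\mathcal G)$ implies $b^{-3}|v|\in D(\mathcal G')$.*

*Proof.* Let $v$ be given by $g$ and $g'$. Put

$$\Pi(z)=\sum_jb^{-2j}\sum_{i=1}^{m+1}\ \sum_{a\in b^{-2}\mathbb Z\cap[0,m]}|z_{ji}-a| .$$

The total weight is bounded, so $\Pi$ lies in a class of two stages. Every coordinate of $z^\alpha$ is one of the numbers $a$. Hence $\Pi\ge\pi_\alpha+\|\cdot-z^\alpha\|$, with equality at $z^\alpha$, for an affine function $\pi_\alpha$ whose Lipschitz constant in $\|\cdot\|$ is at most $mb^2$. Define

$$k(z)=\min\{s(\Pi+g)(z')+(1-s)(\Pi+g')(z'')\mid sz'+(1-s)z''=z\},$$

where $0\le s\le1$ and $z',z''\in Z$. By Lemma 1(a), $k$ lies in a class of $H$ stages. Gentleness gives

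$$k\ge\pi_\alpha+\min\{g(z^\alpha),g'(z^\alpha)\},$$

and equality holds at $z^\alpha$. Therefore $|v(\alpha)|$ is the value of $(g+g'+2\Pi)-2k$ at $z^\alpha$. For large $b$ both terms become gentle after division by $b^3$. ∎

A *Gaussian array on $r$ digits* is an array $\sigma(\alpha_1,\dots,\alpha_r)$ of independent standard normal variables. Call an event *almost certain* if its complement has probability at most $e^{-b^2/2}$ times a polynomial in $b$.

**LEMMA 8.** *For each $H\ge2$ there are integers $M$ and $C$, depending only on $m$ and $H$, with the following property. If $r\le J$ is a positive multiple of $M$, there is a class $\mathcal G$ of $H$ stages such that a Gaussian array on $r$ digits almost certainly satisfies*

$$b^{-mr/\beta_H-C}\sigma\in D(\mathcal G).$$

*For $H\ge3$ one may replace $D(\mathcal G)$ by $\operatorname{conv}D(\mathcal G')$, where $\mathcal G'$ has $H-1$ stages.*

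*Proof.* We pass from $H$ to $H+1$, beginning with $H=1$, where no inductive hypothesis is used. Put $s=2\beta_Hr/m\le r$. Since $\beta_H$ is rational, we can choose the new $M$ so that $s$ is an integer and a multiple of the previous $M$.

Let $\alpha'$ denote the first $s$ digits and $\alpha''$ the next $r-s$. Put $N=b^{m(r-s)}$. For $\xi\in\{0,\dots,b-1\}^{m(r-s)}$ let

$$\chi_\xi(\alpha'')=\cos(2\pi\xi\cdot\alpha'')+\sin(2\pi\xi\cdot\alpha'').$$

The matrix $N^{-1/2}\chi$ is orthogonal. Thus $\sigma=N^{-1/2}\sum_\xi\sigma_\xi(\alpha')\chi_\xi(\alpha'')$, where the $\sigma_\xi$ are Gaussian arrays on $s$ digits. By (2),

$$b^{-mr/\beta_{H+1}}\sigma=b^{-2r}\,\frac1N\sum_\xi\sigma_\xi\chi_\xi.\tag{12}$$

Almost certainly, all entries of all the $\sigma_\xi$ lie in $[-b,b]$.

As a function of $\xi\cdot x''/(bmJ)\in[0,1]$, $\chi_\xi$ has its first two derivatives of size $O(b^2)$. Taylor's formula therefore gives, for large $b$,

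$$\chi_\xi=\int\ell^+\,d\nu_\xi(\ell),\qquad \|\nu_\xi\|\le b^3.\tag{13}$$

Here $\nu_\xi$ is a signed measure on affine functions $\ell$ of $x''$ whose coefficients and values on $Z$ lie in $[-1,1]$.

*The case $H=1$.* For $a\in\mathcal A^s$ put

$$A_{a,\ell}(z)=\Big(b^{-2}\ell-\sum_{j\le s}\Gamma_{a_j}(z_j)\Big)^+ .$$

At $z^\alpha$ this equals $b^{-2}\ell^+$ if $\alpha'=a$. Otherwise it equals zero, its least possible value. Its Lipschitz constant in $\|\cdot\|$ is at most $2b^{2r}$. Consequently a positive combination of these functions is gentle, provided that the total weight for each $a$ is at most $b^{-2r}/2$. There are $b^{ms}=b^{2r}$ values of $a$, so such a combination lies in a fixed class of two stages. This applies to the positive and negative parts of the weights in

$$b^{-2r-5}\sum_a\frac1N\sum_\xi\sigma_\xi(a)\int A_{a,\ell}\,d\nu_\xi(\ell).$$

By (12), the value of this function at $z^\alpha$ is $b^{-mr/\beta_2-7}\sigma(\alpha)$.

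*The case $H\ge2$.* We have $ms/\beta_H=2r$. By induction, almost certainly $b^{-2r-C}\sigma_\xi\in D(\mathcal G)$ for all $\xi$, where $C\ge7$. The arrays $b^{-2r-C}\chi_\xi$ are differences of gentle functions in a class of two stages, by (13). So are the constants $b^{-2r-C}t$ with $|t|\le2b$. Lemmas 1(a) and 7 therefore give a class $\mathcal G'$ of $H$ stages with

$$b^{-2r-C-4}\,|\sigma_\xi\pm\chi_\xi-t|\in D(\mathcal G').$$

For $|y|,|y'|\le b$ we have the identity

$$yy'=\tfrac14\int_{-2b}^{2b}\big(|y+y'-t|-|y-y'-t|\big)\,dt .$$

Since $D(\mathcal G')$ is symmetric and lies in a finite-dimensional space, it follows that $b^{-2r-C-6}\sigma_\xi\chi_\xi\in\operatorname{conv}D(\mathcal G')$. By (12), $b^{-mr/\beta_{H+1}-C-6}\sigma$ lies in the same convex hull. That hull is contained in $D(\overline{\operatorname{conv}}\,\mathcal G')$. ∎

Now take $r=J$, a multiple of $M$, and put

$$\phi_g(u)=\min_{z\in Z}\{F(u,z)+\delta b^{-m}g(z)\}.$$

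If $g$ is gentle, Lemma 6 shows that the minimum for $u=u_\alpha$ is attained at $z^\alpha$. For $H=2$ let $\mathcal V$ be a class of two stages containing all $\phi_g$ with $g\in\mathcal G$. For $H\ge3$ let $\mathcal V$ be the closed convex hull of a class of $H-1$ stages containing all $\phi_g$ with $g\in\mathcal G'$. In either case $\mathcal V$ is a class of $H$ stages independent of $b$.

Put $\eta_b=\delta b^{-mJ/\beta_H-C-m}$. For large $b$, with probability at least $1/2$ there are $\phi,\phi'\in\mathcal V$ such that

$$\eta_b\,\sigma(\alpha)=\phi(u_\alpha)-\phi'(u_\alpha)\qquad\text{for all }\alpha .$$

If $Q$ balls of radius $\eta_b/4$ cover $\mathcal V$, these arrays $\sigma$ are covered by $Q^2$ unit cubes in dimension $b^{mJ}$. Each cube has Gaussian measure at most $(2\pi)^{-b^{mJ}/2}$. Hence $\log Q\ge b^{mJ}/4$ for large $b$.

The ratios $\eta_b/\eta_{b+1}$ are bounded, and $mJ/(mJ/\beta_H+C+m)$ tends to $\beta_H$ as $J\to\infty$. With Lemma 1(b), this proves part (ii) of Theorem 2.

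## 4. DERIVATION OF THEOREM 1

Part (i) follows from (11) and Lemma 1(b).

For the other parts, let $\mathcal C$ be a compact convex set whose entropy is at least a positive multiple of $\eta^{-\beta}$ for small $\eta$. Every nonempty relatively open subset of $\mathcal C$ contains a homothetic copy of $\mathcal C$. So a compact set of entropy $o(\eta^{-\beta})$ meets $\mathcal C$ in a nowhere dense set.

By Lemma 1, the variational functions of programs with at most $H$ stages are covered by countably many compact sets, namely the restrictions to $U$ of the cubical classes of $H$ stages. By §2 each of these has entropy $O(\eta^{-\beta})$ for some $\beta<\beta_H$.

For (ii) take $\mathcal C=\mathcal C_m$. Its entropy has order $\eta^{-m/2}$ by [4], and $\beta_H\le m/2$ for every $H$.

For (iii) note that $\beta_H<\beta_{H+1}$ when $m\ge3$. Let $\mathcal C$ be the convex set given by Theorem 2(ii) for $H+1$ stages and $\beta=\beta_H$. By Baire's theorem, most of its members require $H+1$ stages. ∎

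**REMARK.** When $m=2$ we have $\beta_H=m/2$, so part (ii) depends on the strict inequality in Theorem 2(i). The exponents then do not separate the stages, and we leave open whether part (iii) holds for $m=2$.

## 5. APPLICATIONS TO TWO-STAGE PROGRAMS AND TO ZONOIDS

Consider the stochastic program with recourse of [14, §4], with $m$ parameters in its right-hand side:

$$\phi(u)=\inf\{z(x)\mid Ax=b-Du,\ x\ge0\},$$

$$z(x)=E\big[cx+\inf\{qy\mid Wy=p-Tx,\ y\ge0\}\big].$$

Let $K_2$ be the set of $x$ for which the second stage is almost surely feasible. Neither the data nor the decisions are now assumed bounded, and the infimum need not be attained.

**THEOREM 3.** *Suppose that $W$ is fixed, $K_2$ is a polyhedron, the data have finite variance, and $\phi$ is finite on $U$. Then $\phi$ agrees on $U$ with the variational function of a bounded program with two stages. Hence for $m\ge2$ all such functions together meet $\mathcal C_m$ in a set of first category.*

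*Proof.* On $K_2$ we may delete redundant rows of $W$. The dual of the second stage is almost surely feasible, for otherwise $z=-\infty$ on $K_2$. The second-stage value is then the maximum of $q_BW_B^{-1}(p-Tx)$ over the dual feasible bases $B$. These affine functions have integrable coefficients, by the Cauchy–Schwarz inequality. Penalizing the first-stage constraints and the constraint $x\in K_2$, we obtain on $U$

$$\phi(u)=\inf_{x\in R^n}\psi(x,u),\qquad\psi(x,u)=E\max_{l\le k}\,(a_lx+d_lu+b_l),\tag{14}$$

with integrable coefficients.

Suppose that $E\max_la_le\le0$ for some $e\ne0$. Equality must hold, since $\phi$ is finite. Subtract the mean-zero variable $t\max_la_le$ inside the expectation defining $\psi(x+te,u)$, and let $t\to\infty$. By dominated convergence, $\psi(x+te,u)$ decreases to a function of the form (14) in which only the indices maximizing $a_le$ are retained. This function has the same infimum in $x$ and is constant along $e$. We can therefore remove one variable.

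After finitely many such steps, $E\max_la_le>0$ for all $e\neq0$. Then the minimizers for $u\in U$ lie in a fixed cube. Finally, let $\Lambda$ be 1 plus the largest absolute value of a coefficient. Multiply the probability measure by $\Lambda/E\Lambda$ and divide the integrand by the same factor. The coefficients become bounded, so $\phi$ belongs to a class of two stages. Lemma 1(b) and Theorem 1(ii) complete the proof. ∎

A *zonoid* is a Hausdorff limit of sums of segments. Equivalently, its support function has the form $c\cdot w+E|a\cdot w|$ with $a$ bounded. Every symmetric polytope is affinely equivalent to a section of a cube, but the corresponding statement for convex bodies and zonoids fails.

**THEOREM 4.** *Some centrally symmetric convex body in $R^3$ is not affinely equivalent to a section of any finite-dimensional zonoid.*

*Proof.* Choose $\phi\in\mathcal C_2$ outside every class of two stages. Regard the tangents to $\phi+4$ of slope at most 1 as vectors in $R^3$. As affine functions they are positive on $U$. Let $S$ be the closed convex hull of these vectors, their negatives, and the unit ball. Its support function satisfies $h_S(u,1)=\phi(u)+4$ on $U$.

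Suppose that $S\times\{0\}$ is the intersection of a zonoid $Y\subset R^3\times R^n$ with $R^3\times\{0\}$. By the minimax theorem, $h_S(w)=\inf_xh_Y(w,x)$. Then $\phi$ has the form (14), and the preceding proof puts it in a class of two stages. This is a contradiction. ∎

It remains to see that each of the first three hypotheses of Theorem 3 is needed. Let $\phi$ be any convex Lipschitz function on $U$. Impose the first-stage equation $x=\mathbf 1-u$, and write $\phi(u)=\sup_{l\ge1}\ell_l(x)$, where the affine functions $\ell_l$ have bounded coefficients. Add a free first-stage variable $t$ with cost $t$, and give scenario $l$ probability $2^{-l}$.

(a) Let the second stage require $y=t-\ell_l(x)\ge0$, at no cost. The variational function is $\phi$. Here $W$ is fixed and the data are bounded, but $K_2$ need not be a polyhedron.

(b) Let the second stage minimize $2^{l/2}y_1$ subject to $y_1-y_2=2^{l/2}(\ell_l(x)-t)$ and $y\ge0$. Then $z=t+\sum_l(\ell_l(x)-t)^+$, whose minimum over $t$ is again $\phi(u)$. Here $W$ is fixed, $K_2$ is the whole space, and the data have moments of every order less than 2.

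(c) Let the second stage minimize $y_1$ subject to $2^{-l}(y_1-y_2)=\ell_l(x)-t$ and $y\ge0$. This gives the same $z$, with bounded data and with $K_2$ the whole space, but $W$ is random.

Thus, if any one of the three conditions of Walkup and Wets is removed, every convex Lipschitz function on $U$ becomes a variational function.

## REFERENCES

1. E. Bakaev and A. Yehudayoff, A simplex-based measure of symmetry, arXiv:2607.03815 (2026).
2. A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inform. Theory* 39 (1993), 930–945.
3. J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, *Acta Math.* 162 (1989), 73–141.
4. E. M. Bronshtein, ε-entropy of convex sets and functions, *Siberian Math. J.* 17 (1976), 393–398.
5. B. Carl, I. Kyrezi and A. Pajor, Metric entropy of convex hulls in Banach spaces, *J. London Math. Soc.* 60 (1999), 871–896.
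6. M. B. Giles, Multilevel Monte Carlo path simulation, *Oper. Res.* 56 (2008), 607–617.
7. N. Halman and G. Nannicini, Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states, arXiv:1811.11680 (2018).
8. S. Heinrich, Multilevel Monte Carlo methods, in *Large-Scale Scientific Computing*, Lecture Notes in Comput. Sci. 2179, Springer, 2001, 58–67.
9. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.
10. A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, *Dokl. Akad. Nauk SSSR* 114 (1957), 953–956.
11. A. N. Kolmogorov and V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, *Uspekhi Mat. Nauk* 14, no. 2 (1959), 3–86.
12. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
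13. J. W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks, *Found. Comput. Math.* 24 (2024), 481–537.
14. D. W. Walkup and R. J.-B. Wets, Some practical regularity conditions for nonlinear programs, Mathematical Note No. 583, Boeing Scientific Research Laboratories, 1968.
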